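\documentclass[11pt,letterpaper]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\bE}{\mathbf E}
\newcommand{\bP}{\mathbf P}
\newcommand{\R}{\mathbb R}
\newcommand{\V}{\mathbb V}
\newcommand{\cH}{\mathcal H}
\newcommand{\cP}{\mathcal P}
\newcommand{\cF}{\mathcal F}
\newcommand{\bs}{\boldsymbol\sigma}
\newcommand{\Es}{E_\star}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title[Orthogonal replicas and the Parisi formula]{Extensively many orthogonal replicas and a Parisi formula for general reference measures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We compute the free energy of $\alpha N$ mutually orthogonal replicas of an $N$-dimensional spherical spin glass, for every $\alpha\in(0,1]$, every temperature, and every finite mixture of $p$-spin interactions with $p\ge3$. The limit is a Parisi formula in which the single spin is replaced by a distribution of singular values. It follows that these models have $n$ mutually orthogonal near-ground states if and only if $n=o(N)$.

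The proof uses no product structure, and it also solves the corresponding problem for one replica on an arbitrary configuration space. For finite mixtures with $p\ge2$, we show that the free energy is asymptotic to the infimum of the Parisi functional on every orbit of a compact group of orthogonal transformations. For a general measure on a sphere this can fail. We prove that every such measure can be cut into a negligible part and a bounded number of parts on which it holds to any prescribed accuracy. This gives a variational formula for the free energy, uniformly in the reference measure and in the ambient dimension.
\end{abstract}

\maketitle

\section{Introduction}

The Parisi formula \cite{Parisi} expresses the free energy of a mean-field spin glass through a much simpler system, in which the interaction is replaced by a hierarchical linear field. It was proved for Ising spins by Guerra \cite{Guerra}, Talagrand \cite{TalIsing} and Panchenko \cite{PanMixed}, and for spherical spins by Talagrand \cite{TalSph} and W.-K. Chen \cite{WKChen}. For even interactions, Guerra's upper bound is indifferent to the shape of the configuration space. The proofs of the lower bound are not. They use that the reference measure is a product over sites, or a spherical measure that can be treated as one, and so do the extensions to vector spins and to several species \cite{PanVec,CHI,CMsph}.

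A configuration space outside this class is suggested by Subag's work \cite{Subag} on the Thouless--Anderson--Palmer approach. He attaches to each point of the ball the free energy of $n$ replicas whose displacements from that point are nearly orthogonal. His computation of this landscape rests on the fact that, without external field, orthogonality costs nothing when $n$ grows slowly and the tolerance on the overlaps vanishes slowly. Huang and Sellke \cite{HS} used these ideas to reprove the lower bound in the spherical Parisi formula. They also showed that with a fixed tolerance $n$ may be exponentially large. How many replicas can be made exactly orthogonal at no cost, and what is the cost beyond that point?

When $n$ is proportional to $N$, the number of constraints is comparable to the number of degrees of freedom. The replicas then form a spin glass on a Stiefel manifold of dimension of order $N^2$. For $n=N$ one is looking for the best orthonormal basis in a random landscape. Replicas with constrained overlaps were studied by Panchenko and Talagrand \cite{PT}, who gave an upper bound. Their free energy was computed by Ko \cite{Ko} for even mixtures, and H.-B. Chen \cite{HBChen} recently treated general spherical vector models. In all these works $n$ is fixed.

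In this paper we compute the free energy for $n\sim\alpha N$ when all interactions have degree at least three (Theorem \ref{thm:replicas}). We deduce that the loss in the ground-state energy is positive for every $\alpha>0$ (Corollary \ref{cor:cost}). The method also answers the underlying general question of where the Parisi formula is valid. It is valid on every homogeneous space (Theorem \ref{thm:orbit}), and for every reference measure after a partition of bounded size (Theorem \ref{thm:general}).

\subsection{The model and the Parisi functional}

Fix a nonzero polynomial $\nu(t)=\sum_{p\ge2}\gamma_p^2t^p$ and $\beta>0$, and set $\xi=\beta^2\nu$. For $\bs\in\R^d$ let
\[
H_N(\bs)=\sum_{p}\frac{\gamma_p}{N^{(p-1)/2}}\sum_{i_1,\dots,i_p=1}^dJ^{(p)}_{i_1,\dots,i_p}\sigma_{i_1}\cdots\sigma_{i_p},
\]
with independent standard Gaussian coefficients. Its covariance is $N\nu(\bs\cdot\bs'/N)$. The usual model has $d=N$, but we also allow other values. A configuration of $n\le d$ orthogonal replicas is a point of
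\[
\V=\big\{X=(\bs_1,\dots,\bs_n)\in\R^{d\times n}:\ X^\top X=NI\big\}.
\]
We write $\langle\cdot,\cdot\rangle$ and $|\cdot|$ for the entrywise inner product and norm, and put $D=nN$, so that $|X|^2=D$. For a finite Borel measure $\pi$ on $\V$ define
\[
\cH(X)=\sum_{i=1}^nH_N(\bs_i),\qquad F_N(\pi)=\frac1D\,\E\log\int e^{\beta\cH(X)}\,d\pi(X).
\]

An \emph{order parameter} is a step function $x$, equal to $\zeta_j$ on $[q_{j-1},q_j)$, where $0=q_0<\dots<q_K=1$ and $0<\zeta_1\le\dots\le\zeta_K\le1$. Let $\Delta_j=\xi'(q_j)-\xi'(q_{j-1})$ and let $G$ be a standard Gaussian $d\times n$ matrix. Define recursively
\begin{equation}\label{eq:Phi}
\Phi_K(Y)=\log\int e^{\langle Y,X\rangle}d\pi(X),\qquad
\Phi_{j-1}(Y)=\frac1{\zeta_j}\log\E\, e^{\zeta_j\Phi_j(Y+\sqrt{\Delta_j}G)}.
\end{equation}
The Parisi functional of $\pi$ and its infimum are
\[
\cP_N(\pi,x)=\frac{\Phi_0(0)}D-\frac12\int_0^1x(q)\,q\,\xi''(q)\,dq,\qquad \cP_N(\pi)=\inf_x\cP_N(\pi,x).
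\]
They involve only linear fields. For the zero measure we set $F_N=\cP_N=-\infty$.

\subsection{Orthogonal replicas}\label{subsec:replicas}

In this subsection $d=N$, $n\le N$ and $n/N\to\alpha\in(0,1]$, and $dX$ is the uniform probability measure on $\V$.

For $Y\in\R^{N\times n}$ let $\rho_Y$ be the empirical distribution of the $n$ singular values of $Y/\sqrt N$. Let $\mathcal M$ be the set of compactly supported probability measures on $[0,\infty)$, and put
\[
\chi(\rho)=\frac\alpha2\iint\log|y^2-y'^2|\,d\rho(y)\,d\rho(y')+(1-\alpha)\int\log y\,d\rho(y),
\]
omitting the last term if $\alpha=1$. For $\rho,\rho'\in\mathcal M$ and $s>0$ let
\begin{equation}\label{eq:I}
\mathcal I_s(\rho,\rho')=\lim_{N\to\infty}\frac1D\log\int_{O(N)\times O(n)}e^{\langle Y,\,OY'O'\rangle/s}\,dO\,dO',
\end{equation}
where $\rho_Y\to\rho$ and $\rho_{Y'}\to\rho'$ with uniformly bounded supports. This is the rectangular spherical integral, whose limit was computed by Guionnet and Huang \cite{GH}. Finally, set
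\[
\mathcal J_s(\rho,\rho')=\frac1{2s}\int y^2\,d(\rho+\rho')(y)-\mathcal I_s(\rho,\rho')-\chi(\rho')-c_s,
\]
where $c_s$ is determined by $\inf\mathcal J_s(\delta_0,\cdot)=0$. This is the large deviation cost of passing from $\rho$ to $\rho'$ by adding $\sqrt sG$. We prove the following in Section \ref{sec:limit}.

\begin{prop}\label{prop:limit}
For every order parameter $x$, $\cP_N(dX,x)$ converges to
\[
\cP_\alpha(x)=\sup_{\rho_1,\dots,\rho_K\in\mathcal M}\bigg\{\mathcal I_1(\rho_K,\delta_1)-\sum_{j=1}^K\frac{\mathcal J_{\Delta_j}(\rho_{j-1},\rho_j)}{\zeta_j}\bigg\}-\frac12\int_0^1x(q)q\xi''(q)\,dq,
\]
where $\rho_0=\delta_0$. Moreover, $\cP_N(dX)\to\inf_x\cP_\alpha(x)$.
\end{prop}

The manifold $\V$ lies in the sphere of radius $\sqrt D$ in $\R^{N\times n}=\R^D$. It therefore carries a second Hamiltonian, the restriction of the usual spherical Hamiltonian $H_D$ in dimension $D$.

\begin{thm}[Parisi formula for orthogonal replicas]\label{thm:replicas}
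Assume that $\gamma_2=0$. For all $\beta>0$ and $\alpha\in(0,1]$, almost surely and in expectation,
\[
\lim_{N\to\infty}\frac1{nN}\log\int_{\V}\exp\Big\{\beta\sum_{i=1}^nH_N(\bs_i)\Big\}\,dX=F_\beta(\alpha):=\inf_x\cP_\alpha(x).
\]
The same limit is obtained with $H_D(X)$ in place of $\sum_iH_N(\bs_i)$, and for this Hamiltonian $\gamma_2$ may be arbitrary.
\end{thm}

Thus $n$ orthogonal replicas that share their disorder behave as one system of dimension $nN$ confined to $\V$. Odd interactions are allowed, although the covariance of $\cH$ is then in general not a convex function of the overlap matrix. A $2$-spin term in $\cH$ behaves differently, and we do not treat it. For $n=N$, for example, it is constant on $\V$.

Let $F_\beta$ and $\Es$ be the limiting free energy and ground-state energy of the usual spherical model with mixture $\nu$. The following is proved in Section \ref{sec:cost}.

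\begin{cor}[The cost of orthogonality]\label{cor:cost}
Assume that $\gamma_2=0$. Almost surely, $(nN)^{-1}\max_\V\cH$ converges to $E(\alpha)=\lim_{\beta\to\infty}F_\beta(\alpha)/\beta$. For a constant $C=C(\nu)$ and all $\alpha\in(0,1]$,
\[
F_\beta-C\beta\sqrt\alpha\le F_\beta(\alpha)\le F_\beta,\qquad \Es-C\sqrt\alpha\le E(\alpha)<\Es.
\]
Consequently, for any sequence $1\le n\le N$, $(nN)^{-1}\max_\V\cH$ tends to $\Es$ in probability if and only if $n=o(N)$.
\end{cor}

\subsection{General reference measures}

We now take $n=1$, so that $\V$ is the sphere of radius $\sqrt N$ in $\R^d$. Here $\gamma_2$ and $d$ are arbitrary.

\begin{thm}[Homogeneous spaces]\label{thm:orbit}
For every $\epsilon>0$ there is $N_0=N_0(\epsilon,\xi)$ such that the following holds for all $N\ge N_0$ and all $d$. If $\pi$ is the invariant probability measure on an orbit in $\V$ of a closed subgroup of $O(d)$, then
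\[
|F_N(\pi)-\cP_N(\pi)|\le\epsilon.
\]
\end{thm}

For the cube and the sphere this is the classical formula without external field. The theorem also covers Grassmannians of proportional rank, the orthogonal group, and every binary linear code. In the absence of symmetry, the order parameter must be allowed to depend on the location in the configuration space.

\begin{thm}[Arbitrary reference measures]\label{thm:general}
For every $\epsilon>0$ there are $k$ and $N_0$, depending only on $\epsilon$ and $\xi$, such that the following holds for all $N\ge N_0$, all $d$ and every probability measure $\pi$ on $\V$.
\begin{enumerate}
\item There is a partition of $\V$ into at most $k$ Borel sets $\Sigma_0,\Sigma_1,\dots$ such that $\pi(\Sigma_0)\le e^{-N/\epsilon}$ and, for $i\ge1$, $\pi(\Sigma_i)>0$ and
\[
|F_N(\pi|_{\Sigma_i})-\cP_N(\pi|_{\Sigma_i})|\le\epsilon.
\]
\item With the outer infimum taken over all partitions of $\V$ into at most $k$ Borel sets,
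\[
\Big|F_N(\pi)-\inf_{(\Sigma_i)}\,\max_i\,\inf_x\,\cP_N(\pi|_{\Sigma_i},x)\Big|\le\epsilon.
\]
\end{enumerate}
\end{thm}

The restrictions $\pi|_{\Sigma_i}$ are not normalized. Any bounded deterministic interaction, such as an external field, can be absorbed into $\pi$. Both theorems reduce the polynomial model to linear fields at the same $N$, since for an arbitrary sequence of measures there need not be a limit.

\begin{rem}[The partition is necessary]
Let $\bs_0,\dots,\bs_m$ be orthogonal, where $m$ grows sufficiently fast with $N$. Let $\pi=\delta_{\bs_0}+\pi'$, where $\pi'$ is uniform on $\bs_1,\dots,\bs_m$ with total mass $e^{-N\xi(1)/2}$. Normalizing $\pi$ has a negligible effect. By Jensen's inequality, $0\le F_N(\pi)\le N^{-1}\E\log(e^{\beta H_N(\bs_0)}+1)\to0$. On the other hand, uniformly in $x$,
\[
\cP_N(\delta_{\bs_0},x)=\frac12\int_0^1x(q)(1-q)\xi''(q)\,dq,\qquad
\cP_N(\pi',x)\ge\frac12\int_0^1(1-x(q))q\xi''(q)\,dq-o(1).
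\]
The second bound follows from Jensen's inequality and the law of large numbers. Since $\cP_N(\pi,x)$ dominates both, $\cP_N(\pi)\ge\frac14\int_0^1\min(q,1-q)\xi''(q)\,dq-o(1)$.
\end{rem}

\subsection*{Remarks on methods of proof}

We use neither a cavity computation nor ultrametricity. As in Mourrat's Hamilton--Jacobi approach \cite{Mourrat}, we add a hierarchical field with many equally spaced exponents. If the overlap at each level is nearly deterministic, the formula follows by moving along characteristics, as in the adaptive interpolation of Barbier and Macris \cite{BM}. The difficulty is that concentration is needed at every point of the path, while the usual arguments give it only at typical points.

We obtain it by conditioning on the spin rather than on the disorder. Given the spin, all the Gaussian variables are jointly strongly log-concave. A related convexity appears in Santambrogio's treatment of moment measures \cite{Sant}. It follows that if several phases coexist, the spin determines the phase. On a homogeneous space there is thus only one phase. In general we separate the phases by an increment argument in the spirit of Szemer\'edi's regularity lemma. To pass from energies to overlap matrices of growing size we use integration by parts, as do Ghirlanda and Guerra \cite{GG}, and an exponential version of the pinning estimates of \cite{Montanari,Eldan}.

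\section{A hierarchical field and regular measures}\label{sec:field}

In Sections \ref{sec:field}--\ref{sec:hom} we treat two cases together:
\begin{itemize}
\item[(A)] $n=1$, $d$ is arbitrary, and $r=2$;
\item[(B)] $n\le d=N$, $\gamma_2=0$, and $r=3$.
\end{itemize}
Here $C$ denotes constants depending only on $\xi$. For an $n\times n$ matrix $Q$ let $\Xi(Q)=n^{-1}\sum_{i,l}\xi(Q_{il})$. We may write $\beta\cH(X)=\langle g,\varphi(X)\rangle$, where $g$ is a finite-dimensional standard Gaussian vector and
\[
\langle\varphi(X),\varphi(X')\rangle=D\,\Xi(X^\top X'/N),\qquad|\varphi(X)|^2=D\xi(1).
\]

Fix $L\ge1$, set $z=1/(L+1)$, and let $G_1,\dots,G_L$ be independent copies of $G$, independent of $g$. Let $\cF_0$ be trivial and $\cF_a=\sigma(g,G_1,\dots,G_a)$ for $a\ge1$. A subscript $a$ on an expectation denotes conditioning on $\cF_a$. For $u=(u_0,\dots,u_L)\in\R^{L+1}$ and a nonzero finite measure $\pi$ on $\V$, define
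\begin{gather*}
\cH_u(X)=u_0\beta\cH(X)+\sum_{a=1}^Lu_a\langle G_a,X\rangle,\qquad\Psi_L=\log\int e^{\cH_u}d\pi,\\
\Psi_{a-1}=\frac1{az}\log\E_{a-1}e^{az\Psi_a},\qquad U_\pi(u)=\frac{\Psi_0}D.
\end{gather*}
Let $\bP$ be the law of $(g,G_1,\dots,G_L,X)$ whose density with respect to the product of the Gaussian law and $\pi$ is
\begin{equation}\label{eq:density}
e^{\cH_u(X)-\Psi_L}\prod_{a=1}^Le^{az(\Psi_a-\Psi_{a-1})}=\exp\Big\{\cH_u(X)-z\sum_{a=0}^L\Psi_a\Big\}.
\end{equation}
The factors on the left are its successive conditional densities. We write $\bE$ for its expectation.

Suppose that a function $f$ is added to $\cH_u$, and let $\Psi_a^f$ be the result of the new recursion. We only use functions $f$ that are linear in the Gaussian variables, possibly set to $-\infty$ on a subset of $\V$. Then $\Psi^f_L-\Psi_L=\log\bE_Le^f$ and
\[
\Psi^f_{a-1}-\Psi_{a-1}=\frac1{az}\log\bE_{a-1}e^{az(\Psi_a^f-\Psi_a)}.
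\]
All exponents lie in $[z,1]$, so Jensen's inequality gives
\begin{equation}\label{eq:jensen}
\frac1z\log\bE_ae^{zf}\le\Psi^f_a-\Psi_a\le\log\bE_ae^f,\qquad0\le a\le L.
\end{equation}

For $1\le a\le L$, let $X^a$ have the conditional law of $X$ given $\cF_a$ and be conditionally independent of all other variables given $\cF_a$. Set
\[
M_a=\bE_aX,\qquad\tau_a=\frac{\bE|M_a|^2}D,\qquad\kappa_a=\bE\,\Xi(X^\top X^a/N)=\frac{\bE|\bE_a\varphi(X)|^2}D.
\]
Then $0\le\tau_1\le\dots\le\tau_L\le1$ and $0\le\kappa_a\le\xi(1)$. For $1\le b\le L$ define
\[
\Gamma_b=\frac{X^\top G_b}N,\qquad w_b=\frac1n\bE\tr\Gamma_b,\qquad R_b=z\sum_{a=b}^L\frac{X^\top M_a}N.
\]
The operator norm of $R_b$ is at most one.

\begin{lem}\label{lem:basic}
For every $h\in\R^{d\times n}$, possibly depending on $X$,
\begin{equation}\label{eq:subG}
\bE\big[e^{\langle h,\,G_b-\bE[G_b|X]\rangle}\,\big|\,X\big]\le e^{|h|^2/2}.
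\end{equation}
Moreover,
\begin{gather}
\bE[\Gamma_b\,|\,X]=u_b\big(I-\bE[R_b\,|\,X]\big),\label{eq:mean}\\
\partial_{u_0}U_\pi=u_0\Big(\xi(1)-z\sum_{a=1}^L\kappa_a\Big),\qquad
\partial_{u_b}U_\pi=u_b\Big(1-z\sum_{a=b}^L\tau_a\Big).\label{eq:dU}
\end{gather}
\end{lem}

\begin{proof}
By \eqref{eq:density}, the conditional Lebesgue density of $(g,G_1,\dots,G_L)$ given $X$ is proportional to $e^{-V}$, where
\begin{equation}\label{eq:V}
V=\frac12|g|^2+\frac12\sum_{a=1}^L|G_a|^2-\cH_u(X)+z\sum_{a=1}^L\Psi_a.
\end{equation}
The term $\cH_u(X)$ is linear in these variables, and each $\Psi_a$ is convex by H\"older's inequality. Hence $\nabla^2V\succeq I$. The Bakry--\'Emery criterion and Herbst's argument \cite[Section 5.1]{Ledoux} give \eqref{eq:subG}.

By \eqref{eq:jensen}, $\nabla_g\Psi_a=u_0\bE_a\varphi(X)$ for $a\ge1$, and $\nabla_{G_b}\Psi_a=u_bM_a$ for $a\ge b$. The identity $\bE[\nabla V|X]=0$ therefore reads
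\begin{align*}
\bE[G_b|X]&=u_b\,\bE\Big[X-z\sum_{a\ge b}M_a\,\Big|\,X\Big],\\
\bE[g|X]&=u_0\,\bE\Big[\varphi(X)-z\sum_{a\ge1}\bE_a\varphi(X)\,\Big|\,X\Big].
\end{align*}
This gives \eqref{eq:mean}. It also gives \eqref{eq:dU}, since $\partial_{u_b}\Psi_0=\bE\langle G_b,X\rangle$ and $\partial_{u_0}\Psi_0=\bE\langle g,\varphi(X)\rangle$.
\end{proof}

We measure random $n\times n$ matrices in the norm
\[
\|B\|_r=\Big(\frac1n\sum_{i,l}\bE|B_{il}|^r\Big)^{1/r}.
\]
It is at least $|n^{-1}\bE\tr B|$, and at most the essential supremum of the operator norm of $B$. In both cases (A) and (B),
\begin{equation}\label{eq:entries}
\max_{i,l}\big(\bE|B_{il}|^r\big)^{1/r}\le AN^{-1/2}\quad\Longrightarrow\quad\|B\|_r\le AN^{-1/6}.
\end{equation}
Also, $|\xi'(t)|\le C|t|^{r-1}$ on $[-1,1]$. By H\"older's inequality, if $B$ and $B'$ have operator norm at most one, then
\begin{equation}\label{eq:XiLip}
\bE|\Xi(B)-\Xi(B')|\le C\|B-B'\|_r.
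\end{equation}
The assumption $\gamma_2=0$ in case (B) is what makes \eqref{eq:entries} and \eqref{eq:XiLip} hold with the same $r$.

Let $\bar u=(1+\xi'(1))^{1/2}$ and $\mathcal U=[0,1]\times[z,\bar u]^L$.

\begin{defn}
A nonzero finite measure $\pi$ on $\V$ is \emph{$L$-regular} if $\|\Gamma_b-w_bI\|_r\le z^2$ for all $u\in\mathcal U$ and $1\le b\le L$.
\end{defn}

\begin{prop}\label{prop:regular}
In cases (A) and (B), if $N\ge N_0(L,\xi)$ and $\pi$ is $L$-regular, then
\[
|F_N(\pi)-\cP_N(\pi)|\le Cz^{1/12}.
\]
\end{prop}

\section{The formula for regular measures: proof of Proposition \ref{prop:regular}}

In this section ``large $N$'' means $N\ge N_0(L,\xi)$. We first show that, at most levels $a$, the overlap matrix $X^\top X^a/N$ is close to $\tau_aI$. We then integrate \eqref{eq:dU} along two paths.

\subsection{Concentration of the overlap matrices}

For any random $Y\in\V$ and $b\le a$,
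\begin{equation}\label{eq:incr}
\|Y^\top(M_a-M_b)/N\|_r\le2(\tau_a-\tau_b)^{1/r}.
\end{equation}
Indeed, the entries of this matrix are bounded by $2$, the sum of their squares is at most $|M_a-M_b|^2/N$, and $\bE|M_a-M_b|^2=D(\tau_a-\tau_b)$. Define
\[
\omega_a=\|X^\top(X^a-M_a)/N\|_r=\|(X^a)^\top(X-M_a)/N\|_r.
\]

\begin{lem}\label{lem:pin}
For large $N$, every $\pi$ and every $u\in\mathcal U$, we have $\sum_{a=1}^L\omega_a^r\le C$.
\end{lem}

\begin{proof}
Fix $1\le a<L$, and write $\zeta=(a+1)z$ and $v=u_{a+1}\ge z$. Adding $f=\langle h,X\rangle$ to $\cH_u$, for a deterministic $h$, amounts to translating $G_{a+1}$ by $h/v$. A Gaussian change of variables gives
\[
\bE_a\exp\Big\{\zeta(\Psi^f_{a+1}-\Psi_{a+1})-\frac{\langle h,G_{a+1}\rangle}v-\frac{|h|^2}{2v^2}\Big\}=1.
\]
If we raise the integrand to the power $z/\zeta\le1$, its expectation is at most one. Apply the first inequality of \eqref{eq:jensen} at level $a+1$, and then replace $h$ by $h/z$. With $T=X-G_{a+1}/(\zeta v)$ we obtain
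\[
\bE_ae^{\langle h,T\rangle}\le\exp\Big\{\frac{|h|^2}{2z\zeta v^2}\Big\}\le\exp\Big\{\frac{|h|^2}{2z^4}\Big\}.
\]
Given $\cF_a$, the matrix $X^a$ is independent of $T$. Hence each entry of $(X^a)^\top T/N$ has $L^r$ norm at most $Cz^{-2}N^{-1/2}$. By Jensen's inequality the same is true with $\bE_{a+1}T$ in place of $T$. Since $X-M_{a+1}=T-\bE_{a+1}T$, \eqref{eq:entries} and \eqref{eq:incr} yield
\[
\omega_a\le Cz^{-2}N^{-1/6}+2(\tau_{a+1}-\tau_a)^{1/r}.
\]
Summing the $r$-th powers and using $\omega_L\le2$ proves the lemma.
\end{proof}

\begin{lem}\label{lem:score}
For large $N$, every $\pi$, every $u\in\mathcal U$ and $1\le b\le L$,
\[
\|R_b-I+\Gamma_b/u_b\|_r\le Cz^{1/3}.
\]
\end{lem}

\begin{proof}
With $V$ as in \eqref{eq:V}, let
\[
S=\frac{X^\top\nabla_{G_b}V}N=\Gamma_b-u_bI+u_bR_b.
\]
Fix $l,i\le n$ and condition on $X=(\bs_1,\dots,\bs_n)$. Let $h$ be the matrix whose $i$-th column is $\bs_l$ and whose other columns vanish, and let $\partial_h$ be the derivative in $G_b$ in the direction $h$. Then $S_{li}=\partial_hV/N$.

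The second inequality of \eqref{eq:jensen}, expanded to second order, shows that for $a\ge b$
\[
\partial_h^2\Psi_a\le u_b^2\,\bE\big[\langle h,X^a-M_a\rangle^2\,\big|\,\cF_a,X\big].
\]
Thus $\partial_h^2V\le N+N^2u_b^2B_{li}^2$, where $B_{li}\ge0$ is defined by
\[
B_{li}^2=z\sum_{a\ge b}\bE\Big[\big(X^\top(X^a-M_a)/N\big)_{li}^2\,\Big|\,\cF_a,X\Big].
\]
By Jensen's inequality and Lemma \ref{lem:pin}, $\|B\|_r^r\le z\sum_a\omega_a^r\le Cz$.

Integration by parts against $e^{-V}$, followed by averaging over $X$, gives
\[
\bE|S_{li}|^r=\frac{r-1}{N^2}\,\bE\big[|S_{li}|^{r-2}\partial_h^2V\big]\le2\,\bE\big[|S_{li}|^{r-2}(N^{-1}+u_b^2B_{li}^2)\big].
\]
By H\"older's inequality, $(\bE|S_{li}|^r)^{1/r}\le2N^{-1/2}+2u_b(\bE B_{li}^r)^{1/r}$. Hence
\[
\|S\|_r\le2N^{-1/6}+Cu_bz^{1/r},
\]
and it remains to divide by $u_b\ge z$.
\end{proof}

\begin{lem}\label{lem:HJ}
For large $N$, every $L$-regular $\pi$ and every $u\in\mathcal U$,
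\[
z\sum_{b=1}^L|\kappa_b-\xi(\tau_b)|\le Cz^{1/12}.
\]
\end{lem}

\begin{proof}
All distances in this proof are in the norm $\|\cdot\|_r$. By regularity and Lemma \ref{lem:score}, each $R_b$ is within $Cz^{1/3}$ of a deterministic multiple of $I$. Let $\ell=\lceil z^{-3/4}\rceil$, so that $z^{1/4}\le z\ell\le2z^{1/4}$. For $b\le L-\ell$, the matrix
\[
\frac{R_b-R_{b+\ell}}{z\ell}=\frac1\ell\sum_{a=b}^{b+\ell-1}\frac{X^\top M_a}N
\]
is within $Cz^{1/12}$ of a deterministic multiple of $I$. By \eqref{eq:incr}, it is also within $\omega_b+2(\tau_{b+\ell}-\tau_b)^{1/r}$ of $Q_b=X^\top X^b/N$. Since $n^{-1}\bE\tr Q_b=\tau_b$, it follows that
\[
\|Q_b-\tau_bI\|_r\le Cz^{1/12}+2\omega_b+4(\tau_{b+\ell}-\tau_b)^{1/r}.
\]
For the remaining values of $b$, of which there are at most $\ell$, the left-hand side is at most $2$. Note that $\sum_{b\le L-\ell}(\tau_{b+\ell}-\tau_b)\le\ell$. By H\"older's inequality and Lemma \ref{lem:pin},
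\[
z\sum_{b=1}^L\|Q_b-\tau_bI\|_r\le C\big(z^{1/12}+z^{1/r}+(z\ell)^{1/r}+z\ell\big)\le Cz^{1/12}.
\]
The lemma follows from \eqref{eq:XiLip}, because $\Xi(\tau_bI)=\xi(\tau_b)$.
\end{proof}

\subsection{Interpolation}

Each function $\Phi_j$ in \eqref{eq:Phi} is $\sqrt D$-Lipschitz. The Gaussian logarithmic Sobolev inequality therefore gives
\[
0\le\partial_{\zeta_j}\Phi_{j-1}=\frac{\operatorname{Ent}(e^{\zeta_j\Phi_j})}{\zeta_j^2\,\E e^{\zeta_j\Phi_j}}\le\frac{D\Delta_j}2.
\]
The derivative $\partial_{\zeta_j}\Phi_0$ is an average of these quantities. Writing two order parameters on a common grid, we obtain
\begin{equation}\label{eq:Lipx}
|\cP_N(\pi,x)-\cP_N(\pi,x')|\le\xi''(1)\|x-x'\|_{L^1}.
\end{equation}

For $q=(q_1,\dots,q_L)$ with $0=q_0\le q_1\le\dots\le q_L\le1$, let $x_q$ equal $az$ on $[q_{a-1},q_a)$ and $1$ on $[q_L,1)$. Rounding the values of any order parameter up to multiples of $z$ produces some $x_q$. Hence
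\begin{equation}\label{eq:round}
0\le\inf_q\cP_N(\pi,x_q)-\cP_N(\pi)\le Cz.
\end{equation}

For $t\in[0,1]$ and $0=s_0\le s_1\le\dots\le s_L$, take $u_0=\sqrt t$ and $u_a=\sqrt{s_a-s_{a-1}}$, and set
\[
W(t,s)=U_\pi(u)-\frac{s_L}2+\frac{1-t}2\,\xi(1).
\]
By \eqref{eq:dU},
\begin{equation}\label{eq:dW}
\partial_tW=-\frac z2\sum_{a=1}^L\kappa_a,\qquad\partial_{s_a}W=-\frac z2\tau_a.
\end{equation}
In particular, moving each $s_a$ by at most $z$ changes $W$ by at most $z$.

Let $\theta(y)=y\xi'(y)-\xi(y)$. Directly from the definitions,
\begin{equation}\label{eq:start}
\cP_N(\pi,x_q)=W\big(0,(\xi'(q_a))_a\big)+\frac z2\sum_{a=1}^L\theta(q_a).
\end{equation}
At the other end, $W(1,0)=(zD)^{-1}\log\E Z^z$ with $Z=\int e^{\beta\cH}d\pi$. The function $\log Z$ is $\sqrt{D\xi(1)}$-Lipschitz in $g$, so Jensen's inequality and Gaussian concentration give
\begin{equation}\label{eq:end}
0\le W(1,0)-F_N(\pi)\le z\xi(1)/2.
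\end{equation}
We will also use that, since $\xi$ is convex on $[0,1]$,
\begin{equation}\label{eq:convex}
y'\xi'(y)-\xi(y')\le\theta(y),\qquad y,y'\in[0,1].
\end{equation}

For the upper bound, fix $q$ and follow the path $s_a(t)=az^2+(1-t)\xi'(q_a)$, along which $u\in\mathcal U$. By \eqref{eq:dW}, Lemma \ref{lem:HJ} and \eqref{eq:convex},
\[
\frac{d}{dt}W(t,s(t))\le\frac z2\sum_a\big(\tau_a\xi'(q_a)-\xi(\tau_a)\big)+Cz^{1/12}\le\frac z2\sum_a\theta(q_a)+Cz^{1/12}.
\]
Integrating and using \eqref{eq:round}, \eqref{eq:start} and \eqref{eq:end}, we get $F_N(\pi)\le\cP_N(\pi)+Cz^{1/12}$.

For the lower bound, solve
\[
\dot s_a(t)=-\xi'\big(\tau_a(t,s(t))\big),\qquad s_a(1)=az^2,
\]
backward in time. The vector field is bounded and continuous. Since $\tau_a$ is nondecreasing in $a$, the increments $s_a-s_{a-1}$ stay in $[z^2,z^2+\xi'(1)]$. So a solution exists on $[0,1]$, and $u\in\mathcal U$ along it. Define $q_a\in[0,1]$ by
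\[
\xi'(q_a)=\int_0^1\xi'\big(\tau_a(t,s(t))\big)\,dt.
\]
Then $q_a$ is nondecreasing in $a$, and $s_a(0)=az^2+\xi'(q_a)$. This time \eqref{eq:dW}, Lemma \ref{lem:HJ} and \eqref{eq:convex} give
\[
\frac{d}{dt}W(t,s(t))\ge\frac z2\sum_a\theta(\tau_a)-Cz^{1/12}\ge\frac z2\sum_a\big(q_a\xi'(\tau_a)-\xi(q_a)\big)-Cz^{1/12}.
\]
The integral of the last sum over $[0,1]$ is $\sum_a\theta(q_a)$. By \eqref{eq:start} and \eqref{eq:end}, $F_N(\pi)\ge\cP_N(\pi,x_q)-Cz^{1/12}$. This completes the proof of Proposition \ref{prop:regular}.\qed

\section{Homogeneous measures: proofs of Theorems \ref{thm:replicas} and \ref{thm:orbit}}\label{sec:hom}

Let $\pi$ be the invariant probability measure on an orbit of a closed subgroup of $O(d)$, acting on $\V$ from the left. For $O$ in this subgroup, the map
\[
(H_N,(G_a)_a,X)\longmapsto(H_N\circ O^{-1},(OG_a)_a,OX)
\]
preserves the product of the Gaussian law and $\pi$. It also leaves $\cH_u(X)$, each $\Psi_a$ and each $\Gamma_b$ unchanged. Hence it preserves $\bP$, and $\bE[\Gamma_b|X]$ is constant on the orbit. Each entry of $\Gamma_b$ has the form $\langle h,G_b\rangle$, where $h$ is a function of $X$ and $|h|=N^{-1/2}$. By \eqref{eq:subG} and \eqref{eq:entries}, for all $u$,
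\begin{equation}\label{eq:hom}
\|\Gamma_b-\bE\Gamma_b\|_r\le CN^{-1/6}.
\end{equation}

If $n=1$, then $\bE\Gamma_b=w_b$, so $\pi$ is $L$-regular for large $N$. Theorem \ref{thm:orbit} follows from Proposition \ref{prop:regular} by taking $L$ large.

In the setting of Theorem \ref{thm:replicas} we are in case (B), and $\V$ is a single orbit of $O(N)$. The law $\bP$ is also invariant under simultaneous permutations of the columns of $X,G_1,\dots,G_L$. Thus $\bE\Gamma_b-w_bI$ has zero diagonal and a constant value $c$ off the diagonal. By \eqref{eq:mean} its operator norm is at most $4\bar u$ for $u\in\mathcal U$, whence $(n-1)|c|\le4\bar u$. Therefore
\[
\|\bE\Gamma_b-w_bI\|_3=|c|(n-1)^{1/3}\longrightarrow0
\]
uniformly on $\mathcal U$. Together with \eqref{eq:hom}, this shows that for every $L$ the measure $dX$ is eventually $L$-regular. Hence $F_N(dX)-\cP_N(dX)\to0$, and Proposition \ref{prop:limit} identifies the limit.

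For $H_D$, regard $\V$ as an orbit of $O(N)\subset O(D)$ in the sphere of radius $\sqrt D$ in $\R^D$, and apply Theorem \ref{thm:orbit} with $D$ in place of $N$ and $d$. The recursion \eqref{eq:Phi} is the same in the two descriptions, and so is the limit. For both Hamiltonians, almost sure convergence follows from Gaussian concentration and the Borel--Cantelli lemma.\qed

\section{Separation of phases: proof of Theorem \ref{thm:general}}

Here $n=1$ and $D=N$. Fix $L$. In this section $c_1$, $C_1$ and $\eta$ are positive constants. They and the threshold for ``large $N$'' in Lemma \ref{lem:split} depend only on $L$ and $\xi$.

Let $\overline U(\pi)$ be the average of $U_\pi$ over the cube $\mathcal C=[-\bar u-1,\bar u+1]^{L+1}$. By \eqref{eq:dU}, $U_\pi$ is Lipschitz on $\mathcal C$ with a constant depending only on $L$ and $\xi$. Evaluating at $u=0$, we get
\begin{equation}\label{eq:mass}
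\big|\overline U(\pi)-N^{-1}\log\pi(\V)\big|\le C_1.
\end{equation}

\begin{lem}\label{lem:split}
Let $N$ be large and let $\pi$ be a nonzero finite measure that is not $L$-regular. Then $\V$ splits into two Borel sets $\Sigma^+$ and $\Sigma^-$ of positive measure, both of which satisfy
\[
\overline U(\pi|_{\Sigma^\pm})\le\overline U(\pi)-c_1.
\]
\end{lem}

\begin{proof}
Choose $u\in\mathcal U$ and $b$ for which the scalar $\Gamma_b$ has variance greater than $z^4$ under $\bP$. Let $w(X)=\bE[\Gamma_b|X]$. By \eqref{eq:subG} the conditional variance of $\Gamma_b$ is at most $1/N$, so $w$ has variance at least $z^4/2$. Its mean is $w_b$, and $|w|\le2\bar u$ by \eqref{eq:mean}. Consequently, for some $\eta\in(0,1)$,
\[
\bP(w\ge w_b+\eta)\ge\eta,\qquad\bP(w\le w_b-\eta)\ge\eta.
\]
Set $\Sigma^+=\{w\ge w_b\}$ and $\Sigma^-=\{w<w_b\}$.

Let $u'$ be obtained from $u$ by adding $\eta$ to $u_b$. This adds $\eta N\Gamma_b$ to $\cH_u$. By the first inequality of \eqref{eq:jensen} and Jensen's inequality given $X$,
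\[
U_\pi(u')-U_\pi(u)\ge\frac1{zN}\log\bE e^{z\eta Nw(X)}\ge\eta w_b+\eta^2+\frac{\log\eta}{zN}.
\]
By the second inequality of \eqref{eq:jensen} and by \eqref{eq:subG},
\[
U_{\pi|_{\Sigma^-}}(u')-U_\pi(u)\le\frac1N\log\bE\big[\mathbf 1_{\Sigma^-}(X)\,e^{\eta N\Gamma_b}\big]\le\eta w_b+\frac{\eta^2}2.
\]
Thus $U_\pi-U_{\pi|_{\Sigma^-}}$ is at least $\eta^2/4$ at the point $u'\in\mathcal C$. This difference is nonnegative and uniformly Lipschitz on $\mathcal C$, so its average is at least some $c_1>0$. For $\Sigma^+$ we subtract $\eta$ from $u_b$ and argue in the same way.
\end{proof}

We now prove the theorem. It suffices to do so for small $\epsilon$, with $3\epsilon$ in place of $\epsilon$ in the second part. We assume that $1/\epsilon>1+\xi(1)/2$, and choose $L$ so that the bound in Proposition \ref{prop:regular} is at most $\epsilon$.

Start from the trivial partition. In each of $m$ rounds, use Lemma \ref{lem:split} to split every part on which the restriction of $\pi$ is not $L$-regular. A part that is not regular at the end was produced by $m$ successive splittings. By \eqref{eq:mass}, its measure is at most $e^{N(2C_1-mc_1)}$. Choose $m$ with $mc_1\ge2C_1+2/\epsilon$, and let $\Sigma_0$ be the union of these parts. Then $\pi(\Sigma_0)\le2^me^{-2N/\epsilon}\le e^{-N/\epsilon}$ for large $N$. Proposition \ref{prop:regular} applies to all the other parts. This proves the first assertion with $k=2^m+1$.

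For any partition into at most $k$ sets, Gaussian concentration gives
\begin{equation}\label{eq:max}
0\le F_N(\pi)-\max_iF_N(\pi|_{\Sigma_i})\le\frac{\log k}N+\sqrt{\frac{2\xi(1)\log k}N}\le\epsilon
\end{equation}
for large $N$. Consider the partition just constructed. By Jensen's inequality $F_N(\pi)\ge0$. Both $F_N(\pi|_{\Sigma_0})$ and $\cP_N(\pi|_{\Sigma_0})$ are at most
\[
N^{-1}\log\pi(\Sigma_0)+\xi(1)/2<-1,
\]
the former by Jensen's inequality and the latter by taking $x\equiv1$. Hence $\max_{i\ge0}\cP_N(\pi|_{\Sigma_i})\le F_N(\pi)+\epsilon$, which is one of the required inequalities.

It also follows that the maximum in \eqref{eq:max} is attained at some $i\ge1$, so that
\[
F_N(\pi)\le\cP_N(\pi|_{\Sigma_i})+2\epsilon\le\cP_N(\pi)+2\epsilon.
\]
The bound $F_N\le\cP_N+2\epsilon$ thus holds for every probability measure, and by scaling for every finite measure. Apply it to each part of an arbitrary partition into at most $k$ sets. With \eqref{eq:max} we get $F_N(\pi)\le\max_i\cP_N(\pi|_{\Sigma_i})+3\epsilon$.\qed

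\section{The limit of the Parisi functional: proof of Proposition \ref{prop:limit}}\label{sec:limit}

We work in the setting of Section \ref{subsec:replicas} and use two results from random matrix theory.
\begin{itemize}
\item[(i)] (Guionnet and Huang \cite{GH}.) The limit \eqref{eq:I} exists, and depends only on $\alpha,s,\rho,\rho'$, whenever $\rho,\rho'\in\mathcal M$ have finite $\chi$.
\item[(ii)] (Hiai and Petz \cite[Section 5.5]{HP}.) The measures $\rho_{\sqrt sG}$ satisfy a large deviation principle in the weak topology, at speed $D$, with good rate function $\mathcal J^0_s(\rho')=\frac1{2s}\int y^2d\rho'-\chi(\rho')-c_s$.
\end{itemize}

Let $\mathsf W$ be the $1$-Wasserstein distance. The sets $\{\int y^2d\rho'\le A\}$ are $\mathsf W$-compact, and $\E e^{|G|^2/4}\le e^D$. Hence $\rho_{\sqrt sG}$ is exponentially tight for $\mathsf W$, and (ii) also holds in this topology.

Denote the expression under the limit in \eqref{eq:I} by $\mathcal I_{s,N}(Y,Y')$. It depends only on $\rho_Y$ and $\rho_{Y'}$. By the duality between the operator and trace norms, it is $\mathsf W$-Lipschitz in $\rho_{Y'}$ with constant $\|Y\|_{\rm op}/(s\sqrt N)$, and symmetrically in $\rho_Y$. By approximation, (i) extends to all $\rho,\rho'\in\mathcal M$. For $\rho\in\mathcal M$ it extends further to all $\rho'$ of finite mean, with $\rho_{Y'}\to\rho'$ in $\mathsf W$.

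Similarly, $\Phi_j(Y)/D$ depends only on $\rho_Y$ and is $1$-Lipschitz for $\mathsf W$, because $\|X\|_{\rm op}=\sqrt N$ on $\V$. We show by backward induction that $\Phi_j(Y)/D$ tends to a limit $\phi_j(\rho)$ whenever $\rho_Y\to\rho$ in $\mathsf W$. By the Lipschitz bound, it suffices to consider $\rho\in\mathcal M$ and $\|Y\|_{\rm op}=O(\sqrt N)$.

For any $X\in\V$ we have $\Phi_K(Y)=D\,\mathcal I_{1,N}(Y,X)$, so $\phi_K(\rho)=\mathcal I_1(\rho,\delta_1)$. For the inductive step let $s=\Delta_j$ and $Y'=\sqrt sG$. Translating the Gaussian matrix and averaging over its singular vectors gives
\[
e^{\zeta_j\Phi_{j-1}(Y)}=e^{-|Y|^2/(2s)}\,\E\exp\big\{\zeta_j\Phi_j(Y')+D\,\mathcal I_{s,N}(Y,Y')\big\}.
\]
The exponents in the expectation, divided by $D$, are uniformly Lipschitz functions of $\rho_{Y'}$. They converge, uniformly on compact sets, to $\zeta_j\phi_j+\mathcal I_s(\rho,\cdot)$. They grow at most linearly in $|Y'|/\sqrt D$, so Varadhan's lemma applies and yields
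\[
\phi_{j-1}(\rho)=\sup_{\rho'}\big\{\phi_j(\rho')-\mathcal J_{\Delta_j}(\rho,\rho')/\zeta_j\big\}.
\]
The supremum can be restricted to $\mathcal M$. Indeed, if $\mathcal J^0_s(\rho')<\infty$, then $\rho'$ conditioned on $[0,A]$ converges to $\rho'$ in $\mathsf W$ as $A\to\infty$, and $\mathcal J^0_s$ converges along it by dominated convergence.

Iterating gives $\cP_N(dX,x)\to\cP_\alpha(x)$. The set of order parameters is totally bounded in $L^1$. By \eqref{eq:Lipx} the convergence is therefore uniform in $x$, and the infima converge.\qed

\section{The cost of orthogonality: proof of Corollary \ref{cor:cost}}\label{sec:cost}

Here $C$ depends only on $\nu$. We use the standard fact that the Lipschitz constant of $H_N$ on the ball of radius $\sqrt N$ in $\R^N$ is at most $C\sqrt N$, both in expectation and with probability tending to one (see \cite[Section 2]{Subag}). In the same sense, $\cH$ and $H_D$ are $C\sqrt D$-Lipschitz on $\V$.

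For $\epsilon<1$, the manifold $\V$ is covered by $(3/\epsilon)^D$ balls of radius $\epsilon\sqrt D$ centered on it. By homogeneity, each such ball has measure at least $(\epsilon/3)^D$. So for either Hamiltonian, the expected maximum divided by $D$ exceeds the free energy divided by $\beta$ by an amount between $0$ and $C\epsilon+\beta^{-1}\log(3/\epsilon)$. By Theorem \ref{thm:replicas} and Gaussian concentration, almost surely,
\begin{equation}\label{eq:sameE}
\lim_{N\to\infty}\frac{\max_\V\cH}D=\lim_{N\to\infty}\frac{\max_\V H_D}D=\lim_{\beta\to\infty}\frac{F_\beta(\alpha)}\beta=E(\alpha).
\end{equation}
From now on we work with $H_D$. Let $\mathbb S$ be the sphere of radius $\sqrt D$ in $\R^D$, and $\operatorname{Vol}$ its uniform probability measure.

Replacing $\V$ by $O\V$, with $O\in O(D)$, does not change the expected free energy. Averaging over $O$ and applying Jensen's inequality gives $F_\beta(\alpha)\le F_\beta$.

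For the lower bound, let $T(Y)=\sqrt N\,Y(Y^\top Y)^{-1/2}$. This map sends $\operatorname{Vol}$ to $dX$. By the Marchenko--Pastur law, the set $A=\{Y\in\mathbb S:|T(Y)-Y|\le2\sqrt{\alpha D}\}$ has volume tending to one. By rotation invariance, its expected Gibbs measure equals its volume. Thus, with probability tending to one,
\[
\int_\V e^{\beta H_D}dX\ge\int_Ae^{\beta H_D\circ T}d\operatorname{Vol}\ge\frac12e^{-C\beta\sqrt\alpha D}\int_{\mathbb S}e^{\beta H_D}d\operatorname{Vol}.
\]
Hence $F_\beta(\alpha)\ge F_\beta-C\beta\sqrt\alpha$. Letting $\beta\to\infty$ gives $E(\alpha)\ge\Es-C\sqrt\alpha$.

To prove that $E(\alpha)<\Es$, we show that the near-maximizers of $H_D$ on $\mathbb S$ are too few to meet $\V$. Let $\V_\epsilon$ be the set of points of $\mathbb S$ within distance $\epsilon\sqrt D$ of $\V$. Every $Y\in\V_\epsilon$ satisfies $\mathsf W(\rho_Y,\delta_1)\le\epsilon$. The direction of $G$ is uniform and independent of $|G|$, and $|G|/\sqrt D\to1$. So for large $N$,
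\[
\operatorname{Vol}(\V_\epsilon)\le2\,\mathbb P\big(\mathsf W(\rho_G,\delta_1)\le2\epsilon\big).
\]
The rate function $\mathcal J_1^0$ is lower semicontinuous, and it is infinite at $\delta_1$ because $\alpha>0$. We can therefore fix $\epsilon>0$ such that $\operatorname{Vol}(\V_\epsilon)\le e^{-2D}$ for large $N$.

For $\eta>0$ let $\mathcal S=\{Y\in\mathbb S:H_D(Y)\ge\max_{\mathbb S}H_D-\eta D\}$, and let $H_D'$ be an independent copy of $H_D$. Then
\[
\sqrt{1+\eta}\;\E\max_{\mathbb S}H_D=\E\max_{\mathbb S}(H_D+\sqrt\eta H'_D)\ge\E\max_{\mathbb S}H_D-\eta D+\sqrt\eta\;\E\max_{\mathcal S}H'_D,
\]
so $\E\max_{\mathcal S}H_D'\le C\sqrt\eta D$. Let $\mathcal N$ be the largest size of a subset of $\mathcal S$ whose distinct points satisfy $\min|Y\pm Y'|\ge\epsilon\sqrt D$. For such points, $H'_D(Y)-H'_D(Y')$ has variance at least $\nu(1)\epsilon^2D$. Sudakov's inequality, applied given $H_D$, shows that
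\[
\E\sqrt{\log\mathcal N}\le C\sqrt{\eta D}/\epsilon.
\]
Choose $\eta>0$, independent of $N$, so that $\mathcal N\le e^D$ with probability at least $1/2$.

Let $O$ be an independent uniform element of $O(D)$. If $O\V$ meets $\mathcal S$, then, since $\V=-\V$, one of the $\mathcal N$ points of a largest separated subset lies in $O\V_\epsilon$. On the event $\mathcal N\le e^D$ this has conditional probability at most $e^{-D}$. By rotation invariance, $\max_\V H_D\le\max_{\mathbb S}H_D-\eta D$ with probability at least $1/3$ for large $N$. With \eqref{eq:sameE}, this gives $E(\alpha)\le\Es-\eta$.

Finally, $(nN)^{-1}\max_\V\cH$ is nonincreasing in $n$, as one sees by discarding a replica of lowest energy. For $n=1$ it tends to $\Es$. The last assertion of the corollary follows by comparing $n$ with $1$ and with $\lfloor\alpha N\rfloor$ for small $\alpha$, along subsequences if necessary.\qed

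\end{document}
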